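# Linear Mindchange Complexity Always Oscillates

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Martin-Löf, no infinite sequence keeps the Kolmogorov complexity of its prefixes steadily at the maximum. We prove oscillation theorems for the inductive inference of infinite recursively enumerable classes of total recursive functions. Complexity is the largest number of errors or mindchanges on the first $n$ distinct functions of the numbering.

If some strategy has complexity at most $\beta n+o(n)$, then for every $\varepsilon>0$ another has complexity at most $\bigl(\frac{\beta}{1+2\beta}+\varepsilon\bigr)n$ for infinitely many $n$. This holds for prediction and for identification of Gödel numbers. For indices in the given numbering, the constant is $\frac{\beta}{1+\beta}$. We construct classes showing that both constants are optimal for every rational $\beta\in(0,1)$.

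For prediction, oscillation persists below the linear level. For rational $\gamma\in(2/3,1)$, complexity $n^\gamma$ must oscillate by more than $n^\eta$ for every $\eta<2\gamma-1$, and the exponent $2\gamma-1$ is optimal. For rational $\gamma\in(0,1/2)$, the oscillation can be bounded.

## 1 Introduction

### 1.1 Complexity oscillations

Let $h$ be a recursive function with $\sum 2^{-h(n)}=\infty$. Martin-Löf [10] proved that every infinite binary sequence has infinitely many prefixes whose Kolmogorov complexity, given their length $n$, is at most $n-h(n)$. A typical sequence also has infinitely many prefixes of complexity $n-O(1)$, so its complexity keeps moving between two levels.

Bārzdiņš and Freivalds [3] measured the complexity of inductive inference by the number of errors or mindchanges on the functions $\tau_1,\dots,\tau_n$ of a numbering $\tau$. The resulting logarithmic bounds have gaps derived from Martin-Löf's theorem; see the survey [4]. Bounds in terms of indices were later studied for imprecise numberings [2] and for learning languages [7].

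### 1.2 Inductive inference on distinct functions

Ambainis, Apsītis, Calude, Freivalds, Karpinski, Larfeldt, Sala and Smotrovs [1] proposed counting only the *distinct* functions in the numbering. The worst-case complexity then becomes linear. They proved the following.

1. Every class is identifiable with at most $n-1$ mindchanges on its first $n$ functions. On some class, every strategy needs $n-o(n)$ for infinitely many $n$.
2. On some class, every strategy needs $c_1n-c_2$ mindchanges for all $n$, where $c_1>0$ and $c_2$ depend on the strategy.
3. For prediction and for Gödel numbers, every class has a strategy with complexity at most $n/2+o(n)$ for infinitely many $n$.

Thus complexity close to $n$ must oscillate. These results leave open whether a class can have steady complexity $n/2$, or $n/1000$, or $n^{0.9}$. In other words, the effect might occur only near the maximum.

We show that it occurs at every linear level, and we find its least possible size. Let $\beta$ be the infimum of the constants attainable on a class for almost all $n$. Let $\alpha$ be the infimum of those attainable for infinitely many $n$. For every class with $\alpha>0$,

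$$\frac1\alpha-\frac1\beta\ \ge\ \begin{cases}2&\text{for prediction and Gödel numbers,}\\ 1&\text{for }\tau\text{-indices}\end{cases}$$

(Theorem 9). Equality is attained for every rational $\beta\in(0,1)$ (Theorem 6).

For sublinear complexity $n^\gamma$, with $\gamma$ rational, the leading term need not oscillate. We construct a class on which the best predictors make $n^\gamma+O(1+n^{2\gamma-1}\log n)$ errors (Theorem 8). For $2/3<\gamma<1$, we prove that no class has a smaller exponent in this remainder (Theorem 14).

Our constructions use the device of [1] for forcing a mindchange by splitting a set of indices. Balancing against many strategies goes back to Ville [13], and it is used in [1] against finitely many. We use its vector form (cf. [12]). Our algorithms use the majority method of [3], the perturbed leader [6, 8], bounded differences between experts (cf. [9]), and expansionary stages [11].

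## 2 Technical Preliminaries

**Definition 1.** An *enumerated class* $(U,\tau)$ is a class $U=\{\tau_1,\tau_2,\dots\}$ for which $\tau_i(x)$ is a total recursive function of $i$ and $x$.

Throughout, $U$ is infinite. A *segment* is a string $\sigma=(f(0),\dots,f(x-1))$ with $f\in U$ and length $|\sigma|=x\ge0$. The value $f(x)$ is read at *step* $x$.

**Definition 2.** A *strategy* for $(U,\tau)$ is a partial recursive function, defined on all segments, of one of three types.

1. *Prediction (NV).* It guesses the next value, and makes finitely many errors on each $f\in U$.
2. *Identification of Gödel numbers (EX).* On each $f\in U$, its outputs converge to a program for $f$.
3. *Identification of $\tau$-indices.* On each $f\in U$, its outputs converge to a $\tau$-index of $f$.

A *loss* is an error in the first case and a mindchange in the other two. By $F(n)$ we denote the largest number of losses of $F$ on one of the first $n$ distinct functions of $\tau$.

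Counting a loss at step 0 changes the measure of [1] by at most one. So does requiring identification strategies to be defined on all segments: on a segment of length $x$, repeat the output for the longest prefix on which the strategy halts within time $x$.

**Definition 3.** For a fixed class and type of strategy, put

$$\alpha=\inf_F\liminf_{n\to\infty}\frac{F(n)}n,\qquad \beta=\inf_F\limsup_{n\to\infty}\frac{F(n)}n .$$

Put $\kappa=2$ for NV and EX, and $\kappa=1$ for $\tau$-indices.

Let $p(\sigma)$ be the least index consistent with $\sigma$. The *enumeration strategy* [5] conjectures $p(\sigma)$, or predicts according to it. It shows that $0\le\alpha\le\beta\le1$.

**Lemma 4** (cf. [4]). *Every predictor yields an EX-strategy which changes its mind exactly when the predictor errs.*

*Proof.* Conjecture the program that reproduces the input up to the latest error and then iterates the predictor. □

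We arrange the set $T$ of least indices of functions of $U$ into a tree with root 1. After reading $\sigma$, the *current vertex* is $p(\sigma)$. While $\tau_v$ is read, for $v\in T\setminus\{1\}$, the current vertex increases until some step $x(v)$ *enters* $v$. The preceding current vertex is the parent of $v$. Indices increase along paths, and "the first $n$ vertices" always means the $n$ smallest ones. Put $x(1)=0$.

Let $q(v)$ be the integer part of the binary logarithm of the number of distinct segments of length $v$ of $\tau_1,\dots,\tau_v$. This function is recursive, nondecreasing and unbounded. On the first $n$ vertices, $q(v)\le\log_2n$. Define

$$\operatorname{key}(v)=\max\{x(v),q(v)\}.$$

There are finitely many vertices with a given key, and they can be listed effectively. We enumerate $T$ as $v_1,v_2,\dots$ by increasing key, breaking ties by index. Parents precede their children. We call $u$ the *time* of $v_u$.

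A *chain* in a tree is a path on which every vertex except possibly the last has exactly one child.

**Lemma 5.** *Let $V\subseteq T$ be finite and closed under ancestors, and let $D\ge1$. Let $V^D$ consist of the vertices having a descendant in $V$ at distance $D$. Then $V^D$ has at most $|V|/D$ leaves and is a disjoint union of at most $2|V|/D$ chains.*

*Proof.* Different leaves of $V^D$ have disjoint sets of descendants in $V$, each of size at least $D$. To obtain the chains, cut $V^D$ after each branching vertex. □

## 3 Lower Bounds

Let $F_1,F_2,\dots$ list the partial recursive functions. An *EX-question* is a string $\sigma$ for which we put both $\sigma00^\infty$ and $\sigma10^\infty$ into the class. An *answer* of $F_e$ is a bit $c$, together with a number $t$, such that $F_e(\sigma)$ and $F_e(\sigma c0^t)$ are defined and different. We always use the first answer found by a fixed search. An EX-strategy for the class answers every question, since one program cannot compute both functions.

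**Theorem 6.** *For each of the three types and every rational $b\in(0,1)$, there is an enumerated class with*

$$\beta=b,\qquad \alpha=\frac b{1+\kappa b}.$$

*Proof.* Put $\mu=1+\kappa b/(1-b)$. Divide the indices into consecutive blocks, where block $k\ge1$ has $2^{\lceil\mu^kk^2\rceil+2}$ indices. Each block has a *stem* $\sigma$, initially the one-term string $(k)$, and a *reserve*, initially the whole block. A block develops by *moves*. At each move it *hears* the answers of a set $H\subseteq\{1,\dots,k\}$ of strategies, specified below.

*Moves for NV and EX.* The lower half of the reserve is currently computing $\sigma00^\infty$, and the upper half $\sigma10^\infty$. The current question is $\sigma$. A move selects a bit $c$ and keeps the corresponding half as the reserve. The other half continues its function forever.

The new stem is $\sigma c0^t$, where $t$ is large enough to cover all values already defined and all answers heard. Each block will make finitely many moves. Backward induction on its moves shows that both functions of every question belong to the class.

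To select $c$, the block keeps a vector $d\in\mathbb Z^{k+1}$, initially zero. Put $\xi_0=1$. For $e\in H$, put $\xi_e=1$ if the answer of $F_e$ is 1, and $\xi_e=-1$ if it is 0. The other coordinates of $\xi$ are zero. If $\langle d,\xi\rangle\le0$, select $c=1$ and add $\xi$ to $d$. Otherwise select $c=0$ and subtract $\xi$. After $j$ moves,

$$\|d\|^2\le(k+1)j. \tag{1}$$

*Moves for $\tau$-indices.* The whole reserve is currently computing $\sigma0^\infty$. The question consists of $\sigma$ and this reserve. An answer is an output $F_e(\sigma0^t)$ lying in this reserve. A move removes the least index of the reserve and the indices answered by members of $H$. These indices compute $\sigma0^\infty$ forever.

The new stem is $\sigma0^t1$, with $t$ large as before. All indices of $\sigma0^\infty$ were in the reserve when the question was posed. Hence every strategy for the class answers every question.

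*Timing.* Let $\ell_k$ count the moves of block $k$, and put $y_k=\ell_k/\mu^k$. At stage $k$, the block starts with $\lceil\mu^kk\rceil$ moves in which $H=\emptyset$. We include these moves in $\ell_k$ from the outset. The inequalities

$$y_k\le y_{k+1}\le(1+1/k)^2y_k\qquad(k\ge1) \tag{2}$$

hold initially, and we shall preserve them.

At stage $s$, consider the blocks $k\le s$ in turn. Let $H$ consist of those $e\le k$ for which $F_e$ has answered, within time $s$, both the current question of block $k$ and the first $k$ questions of the entire construction. Put $\nu(H)=\sum_{e\in H}3^{-e}$. The block moves if

$$y_k<k^{1+\nu(H)}$$

and the move preserves (2). At the end of the stage, define the functions of these blocks on all arguments up to $s$.

Since $\nu(H)\le1/2$, each block makes finitely many moves and never exhausts its reserve. From now on, $\ell_k$ and $y_k$ denote final values. Call $e$ *live* if $F_e$ answers all questions.

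**Lemma 7.** *If $e$ is live, it is heard in all but $o(\ell_k)$ moves of block $k$.*

*Proof.* Let $\nu$ be the sum of $3^{-i}$ over the live $i\le e$, and put $z_k=y_k/k^{1+\nu}$. We first show that $z_k\ge1$ for large $k$.

If $k\ge e$ and $z_k<1$, a further move must be prevented by (2). So one of the following holds:

$$\text{(a)}\quad y_{k+1}<y_k+\mu^{-k};\qquad\quad \text{(b)}\quad k>1\ \text{ and }\ y_k+\mu^{-k}>\Bigl(\frac k{k-1}\Bigr)^2y_{k-1}.$$

Suppose (a) holds. Since $y_k\ge k$, we have $z_{k+1}<z_k$, and (b) fails at $k+1$. Thus (a) holds at $k+1$ and, by induction, at all later indices. Then $y_j$ is bounded, contradicting $y_j\ge j$.

So (b) holds. For $k$ above a fixed $k_1\ge e$, it gives

$$z_{k-1}\le(1+\mu^{-k})(1-1/k)^{1/2}z_k\le\Bigl(1-\frac1{3k}\Bigr)z_k .$$

Repeating the argument downwards gives $z_{k_1}\le\prod_{k_1<j\le k}(1-\frac1{3j})$. This is impossible for large $k$.

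Finally, for large $k$, no $i<e$ that is not live is ever heard in block $k$. If $e\notin H$, we therefore have $\nu(H)\le\nu-3^{-e}/2$. There are at most $\mu^kk^{1+\nu-3^{-e}/2}+1=o(\ell_k)$ such moves. □

Block $k$ contains $\ell_k+O(1)$ distinct functions. We claim that every strategy makes at least

$$\min\{j,\ell_k/\kappa\}-o(\ell_k) \tag{3}$$

losses on one of the first $j$ of them, uniformly in $j$.

For $\tau$-indices and $j\le\ell_k$, the $j$-th function is the one fixed at move $j$. On it, the strategy outputs a different index for each earlier move in which it was heard. Lemma 7 gives (3).

For EX, (1) shows that $\ell_k/2+o(\ell_k)$ moves select $c=1$. The lower halves abandoned at these moves give the first functions of the block, in order. The $j$-th such move is preceded by $2j+o(\ell_k)$ moves. By (1) and Lemma 7, in $j+o(\ell_k)$ of these the strategy was heard and the selected bit agreed with its answer. Each agreement gives a mindchange between two consecutive stems. This proves (3) for EX, and Lemma 4 gives it for NV.

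The enumeration strategy makes at most $\min\{j,\ell_k/\kappa\}+o(\ell_k)$ losses on these functions. For NV and EX, note that after step 0 it loses only on values equal to 1.

By (2), $\ell_{k+1}/\ell_k\to\mu$. The blocks before $k$ therefore contain $(\rho+o(1))\ell_k$ functions, where $\rho=1/(\mu-1)$. Let $n$ correspond to the $j$-th function of block $k$, and put $\lambda=j/\ell_k$. Applying (3) to blocks $k-1$ and $k$, we find that every strategy has

$$\frac{F(n)}n\ \ge\ \frac{\max\{1/(\kappa\mu),\ \min\{\lambda,1/\kappa\}\}}{\rho+\lambda}-o(1).$$

The enumeration strategy attains this bound up to $o(1)$. On $0\le\lambda\le1$, the quotient has maximum $1/(1+\kappa\rho)=b$, at $\lambda=1/\kappa$. Its minimum is $1/(1+\kappa\rho+\kappa)=b/(1+\kappa b)$, at $\lambda=1/(\kappa\mu)$. □

For sublinear complexity there is room to treat each strategy separately.

**Theorem 8.** *For every rational $\gamma\in(0,1)$, there is an enumerated class with the following properties. Some predictor has $F(n)\le n^\gamma+1$ for all $n$. Every predictor and every EX-strategy $G$ has*

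$$G(n)\ge n^\gamma-O(1+n^{2\gamma-1}\log n).$$

*Proof.* For each $e$, form a sequence of EX-questions starting with $\sigma_1=(2e)$. If $F_e$ answers $\sigma_j$ with $c_j$ and $t$, put $\sigma_{j+1}=\sigma_jc_j0^{t'}$, where $t'$ exceeds both $t$ and the search time.

For a binary word $w$ of length $h\ge2^e$, let $j$ be least such that $j=h$, or $\sigma_j$ is never answered, or $c_j\ne w_j$. Put $f_{e,w}=\sigma_jw_j0^\infty$. These functions are uniformly recursive, since we can output zeros while waiting for an answer. For fixed $e$, the words of length at most $h$ give at most $h+1$ functions. Indeed, each is $\sigma_10^\infty$ or $\sigma_j10^\infty$ for some $j\le h$.

List the class in groups $h=1,2,\dots$. Group $h$ begins with the functions $(2i+1)0^\infty$ for $0\le i<h^{1/\gamma}$. It continues with all $f_{e,w}$ for which $2^e\le h=|w|$.

A function with $h\ge1$ nonzero values after its first value is preceded by at least $h^{1/\gamma}$ distinct functions. Hence always predicting 0 gives $F(n)\le n^\gamma+1$.

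The first $h$ groups contain $h^{1/\gamma}+O(h\log h)$ distinct functions. If $F_e$ is an EX-strategy for the class and $h\ge2^e$, it makes at least $h$ mindchanges on $f_{e,c_1\dots c_h}$. Take $h=\lfloor(n-Cn^\gamma\log n)^\gamma\rfloor$ with a sufficiently large constant $C$. This proves the bound for EX, and Lemma 4 gives it for prediction. □

## 4 Improved Algorithms for Linear Complexity

We now show that no class oscillates less than those of Theorem 6.

**Theorem 9.** *For every infinite enumerated class and each of the three types,*

$$\alpha\le\frac\beta{1+\kappa\beta}.$$

The idea is as follows. If $\alpha$ and $\beta$ are close, the position of the first function causing $h$ losses is confined to a short interval. Newly discovered functions with smaller indices push it out of this interval, so a replacement must appear. Each replacement brings $\kappa$ new functions, which force further replacements for larger $h$. If the intervals are too short, this process needs more functions than are available.

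*Proof.* Suppose the inequality fails. Choose rationals $a,b,\lambda$ with

$$0<a<\alpha\le\beta<b,\qquad \frac1a-\frac1b<\lambda<\kappa .$$

Fix a strategy $F$ with $\limsup F(n)/n<b$. Let $R$ be a large integer, to be chosen in Lemma 10, and put $L=R^2$.

*Experts.* A child $v$ of $p$ is *short* if $q(v)\le x(v)$ and fewer than $L$ vertices enumerated before $v$ lie strictly between $p$ and $v$. Each $p$ has finitely many short children: once $L$ vertices larger than $p$ have appeared, all later short children are below their maximum. A path within the first $n$ vertices enters at most $n/L+\log_2n$ children that are not short.

Let $z(\sigma)$ be the least short child $z$ of $p(\sigma)$ with $x(z)=|\sigma|$, if one exists. This is decidable, since such children have key $|\sigma|$. Let $B$ predict according to $z(\sigma)$ when it exists, and according to $p(\sigma)$ otherwise. Then $B$ is a predictor for the class. For EX, convert it by Lemma 4.

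The *experts* are $F$, the enumeration strategy $A$, and, when $\kappa=2$, the strategy $B$. We *ignore* losses of $B$ at steps entering a child that is not short.

*Weights and partners.* Each expert $E$ has a counter $r_E$, initially zero. A loss that is not ignored increases $r_E$ by one, provided that $r_E<\min_{E'}r_{E'}+R$ before the step. Thus the counters always differ by at most $R$.

Give $v$ *weight* 1 if $r_A$ increases at the step entering $v$, and weight 0 otherwise. The root has weight 0. The total weight of the path to $v$ is the value $r_A(v)$ of the counter while $v$ is current. It exceeds the number of losses of $F$ on $\tau_v$ by at most $R$.

Suppose $\kappa=2$, and let $v$ have weight 1 and $r_A(v)=k>R$. At a step before the one entering $v$, the counter $r_B$ rose to $k-R$. Let $\sigma$ be the segment preceding that step. We call $z(\sigma)$ the *partner* of $v$. The definitions give the following properties.

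- The partner is a short child of a proper ancestor $p$ of $v$ with $r_A(p)\ge r_A(v)-2R$.
- It is not on the path to $v$.
- It is enumerated before $v$, since its key is $|\sigma|<x(v)$.
- Different vertices on one path have different partners.

*Schedules.* Put $T_t=\{v_1,\dots,v_t\}$ and $T_\infty=T$. Let $n(I,t)$ be the number of vertices of $T_t$ not exceeding $I$.

A *schedule* is an infinite recursive set $S$ containing 0. Its *batches* are the sets $T_{s'}\setminus T_s$, where $s<s'$ are consecutive in $S$. A vertex is *deep* if its $L$-th ancestor exists and lies in the same batch.

The *$S$-height* of $v$ is the total weight of the vertices on its path that are not deep. Let $W_S(I,t)$ be the greatest $S$-height of a vertex of $T_t$ not exceeding $I$, or 0 if there is none.

**Lemma 10.** *If $R$ is large enough, then for every schedule $S$ there is a constant $C$ such that, for all $I$,*

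$$a\,n(I,\infty)-C\le W_S(I,\infty)\le b\,n(I,\infty)+C.$$

*Proof.* The upper bound follows from the choice of $F$. For the lower bound, we define a strategy $G_\theta$ for each assignment of numbers $\theta_E\in\{1,\dots,R\}$ to the experts.

If the current vertex is not deep, $G_\theta$ copies the *leader*, the expert minimizing $r_E+\theta_E$. All ties are broken in a fixed way.

If the current vertex is deep, give mass $1/j^2$ to the $j$-th smallest member of its batch. Predict the value having the greatest mass among the consistent members. For identification, conjecture the unique member that remains consistent if all these predictions come true. It can be computed, because the members are distinct functions.

Each $G_\theta$ succeeds on the class. Consider its losses on $\tau_v$, where $v$ is among the first $n$ vertices.

Suppose the path to $v$ has deep vertices in a batch, and let $m>L$ members of that batch be among the first $n$ vertices. Each loss during this run of deep vertices at least halves the consistent mass. The last vertex of the run has mass at least $1/m^2$. So the run costs $O(\log m)$ losses, including its entry and exit. All runs together cost $O(n\log L/L)$.

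The remaining steps form at most $n/L+1$ intervals. Call a step *active* if a counter increases. Call it *close* if it is active and, before it, two of the numbers $r_E+\theta_E$ differ by at most 1. At a step that is not close, the leader is unchanged, and its loss is either ignored or increases $\min_E(r_E+\theta_E)$. This minimum is within $2R$ of $r_A$. For large $n$, the total loss is therefore at most the $S$-height of $v$, plus $O(n/R)$, plus the number of close steps.

Apply Lemma 5 to the first $n$ vertices with $D=\lceil n/\sqrt R\rceil$. It gives at most $\sqrt R$ leaves, whose functions each have at most $3(n+R)$ active steps. A given step is close for at most a fraction $9/R$ of the assignments $\theta$. So some $\theta$ has $O(n/\sqrt R)$ close steps on all these functions together. Every other path among the first $n$ vertices follows one of their paths except for its last $D$ vertices. That final part has at most $3(D+2R)$ active steps.

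Thus, whenever $n=n(I,\infty)$ is large, some $\theta$ satisfies

$$G_\theta(n)\le W_S(I,\infty)+C_0n/\sqrt R,$$

where $C_0$ is an absolute constant. Each of the finitely many $G_\theta$ has $G_\theta(n)\ge(\alpha-o(1))n$. It suffices to take $C_0/\sqrt R<\alpha-a$. □

Next we transfer these bounds to finite times.

**Lemma 11.** *Given a schedule $S$ and $\delta>0$, there are a schedule $S'$ and a constant $C$ with the following property. For every $J$ and $t''\le\infty$, there is a schedule $\widetilde S$ such that, with $e=\delta n(J,t'')+C$,*

$$a\,n(I,u')-e\le W_{\widetilde S}(I,u)\le b\,n(I,u)+e .$$

*This holds whenever $I\le J$, $u\le u'$, no element of $S$ lies strictly between $u$ and $u'$, and $[u',t'']$ contains two elements of $S'$.*

*Proof.* Put $S_0=S$. Given $S_i$, write $W_i=W_{S_i}$ and take an integer constant $C_i$ from Lemma 10. Start $S_{i+1}$ with 0. After $s$, put in the least $s'>s$ from $S_i$ for which

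$$a\,n(I,s)-C_i\le W_i(I,s'),\qquad W_i(I,s)\le b\,n(I,s')+C_i \tag{4}$$

hold for all $I$. Only $I\le\max T_s$ need be checked, and Lemma 10 shows that $s'$ exists. Put $r=\lceil2/\delta\rceil$ and $S'=S_r$.

Let $V=T_{t''}\cap[1,J]$. The set of deep vertices grows with $i$. So for some $i<r$, at most $|V|/r$ vertices of $V$ are deep for $S_{i+1}$ but not for $S_i$. Take $\widetilde S=S_i$. For $I\le J$, a batch of $S_{i+1}$ ending by time $t''$ increases $W_i(I,\cdot)$ by at most $L+|V|/r$.

The case $u'=0$ is trivial. Otherwise, choose consecutive $s<s'$ in $S_{i+1}$ with $s<u'\le s'$. Then $s\le u$. Let $s^+\le t''$ follow $s'$, and let $s^-$ precede $s$, with $s^-=0$ if $s=0$.

Both $W_i(I,s^+)$ and $W_i(I,s^-)$ are within $2L+2|V|/r$ of $W_i(I,u)$. By (4), the first is at least $a\,n(I,u')-C_i$, and the second is at most $b\,n(I,u)+C_i$. □

The next lemma counts the replacements.

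**Lemma 12.** *There are an integer $K>3/a^2$ and a schedule $S^*$ for which the following is impossible when $m$ is large:*

$$n(I,t)\le m,\qquad n(J,t)\ge Km,\qquad n(I,t')\ge Km,\qquad n(J,t'')\le K^4m,$$

*where $t\le t'\le t''\le\infty$ and $[t',t'']$ contains two elements of $S^*$.*

*Proof.* Since $\kappa>\lambda$, we can choose $0<\varepsilon<1/2$ with

$$\omega=\frac1{1+\varepsilon}\left(1+\frac{\kappa\varepsilon(1-\varepsilon)^2}{\lambda(1+\varepsilon)}\right)>1 .$$

Put $c=3+4/a$. Choose an integer $N$ with $\omega^N/2\ge2c/\varepsilon$, and then $K>3/a^2$ with $aK/2\ge2(1+\varepsilon)^N+1$. Let $S^*$ be the schedule $S'$ given by Lemma 11 for $S=\mathbb N$ and a $\delta$ sufficiently small in terms of $a,b,\lambda,K$.

Suppose the four inequalities hold. Then $I<J$. Take $\widetilde S$ and $e$ from Lemma 11. Below, *height* means $\widetilde S$-height, $W=W_{\widetilde S}$, and all times $u$ lie in $[t,t']$.

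Put $V=T_{t''}\cap[1,J]$, $D=\lceil\sqrt m\rceil$ and $V'=V^D$. Let $J_h(u)$ be the least vertex of height $h$ in $V'\cap T_u$, if there is one. It is strictly increasing in $h$ and nonincreasing in $u$. Passing to the $D$-th ancestor shows that

$$I'\le J\ \text{ and }\ W(I',u)\ge h+D\quad\Longrightarrow\quad J_h(u)\text{ exists and }J_h(u)<I'. \tag{5}$$

In particular, $h\le W(J_h(u),u)<h+D$. Lemma 11, with $u'=u$, gives

$$\frac{h-e}b\le n(J_h(u),u)\le\frac{h+D+e}a .$$

For small $\delta$ and large $m$, we obtain two facts for every $h\ge m$.

- **(A)** As $u$ varies, $n(J_h(u),u)$ stays in an interval of length $\lambda h$.
- **(B)** If $J_{h+1}(u)$ does not exist, then $n(J,u)\le2h/a$.

Fact (B) follows from (5) with $I'=J$ and Lemma 11.

Put $H_0=\lfloor aKm/2\rfloor$, and let $H$ be the greatest height in $V'\cap T_{t'}$. Both $W(J,t)$ and $W(I,t')$ are at least $aKm-e\ge H_0+D$. Hence, for $m<h\le H_0$, the vertex $J_h(t)$ exists and $J_h(t')\le I$. Also $J_h(t)>I$, because $n(I,t)\le m$.

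For these $h$, let $t_h$ be the first time at which $J_h\le I$. For $H_0<h\le H$, put $t_h=t'$. The times $t_h$ are nondecreasing.

A *record of height $h$* is a vertex $v_u=J_h(u)$ with $t<u\le t_h$. Records have weight 1. Let $y_h$ be their number, and put $Y_h=\sum_{m<j\le h}y_j$. We have $y_h\ge1$ for $m<h\le H_0$.

Fix $h$ with $2m\le h\le H$. Let $s_h\ge t$ be the first time at which $J_h$ exists. Let $f_h$ count the times $u\in(s_h,t_h]$ with $v_u<J_h(u)$. By (A), at most $\lambda h$ such times occur while $J_h$ stays constant. For $h\le H_0$, the time $t_h$ is itself a change of $J_h$. Therefore

$$f_h\le\lambda hy_h\quad(h\le H_0),\qquad f_h\le\lambda h(y_h+1)\quad(h>H_0). \tag{6}$$

Now consider the records of height at most $h-L$ enumerated after $s_h$. Each is counted by $f_h$. If $h\le H_0$, then $s_h=t$ and there are $Y_{h-L}$ of them. In general there are at least $Y_{h-L}-2h/a$, because (B) applies at $s_h$ whenever $s_h>t$.

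For $\kappa=2$, we also count their partners. Split $V'$ into $O(\sqrt m)$ chains, and discard the first $2R+1$ of these records on each chain. Let $v$ be a remaining record, of height $j$. Let $z$ be its partner and $p$ the parent of $z$.

Since $r_A(p)\ge r_A(v)-2R$, the vertex $p$ lies on the chain of $v$, strictly between the first discarded record and $v$. Consequently $z\notin V'$, and the remaining records have distinct partners. Moreover, $z$ is enumerated at a time $u\in(s_h,t_h]$ before $v$. At that time,

$$p<J_j(u)<J_{j+1}(u)<\dots<J_h(u).$$

As $h-j\ge L$ and $z$ is short, we must have $z<J_h(u)$. So $z$ is counted by $f_h$ too.

Together with (6), these counts give, for either value of $\kappa$,

$$\lambda hy_h\ge\kappa Y_{h-L}-E_h, \tag{7}$$

where $E_h=O(\sqrt m)$ for $h\le H_0$, and $E_h\le ch$ always.

Let $h\ge2m$ and $h'=\lfloor(1+\varepsilon)h\rfloor\le H$. Suppose that $E_j\le\varepsilon Y_h$ for $h+L\le j\le h'$. For large $m$, there are at least $\varepsilon(1-\varepsilon)h$ such $j$. By (7), each has

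$$y_j\ge\frac{\kappa(1-\varepsilon)Y_h}{\lambda(1+\varepsilon)h}.$$

Summing gives

$$Y_{h'}/h'\ge\omega\,Y_h/h. \tag{8}$$

Start at $h=2m$, where $Y_h/h\ge1/2$, and repeatedly replace $h$ by $h'$. The first $N$ replacements stay within $H_0$. There $E_j=O(\sqrt m)$, so (8) applies. After them, $Y_h/h\ge2c/\varepsilon$. From then on, $E_j\le2ch\le\varepsilon Y_h$, so (8) applies as long as $h'\le H$.

We reach an $h$ with $H/2<h\le H$ and $Y_h>2H/a$. But $Y_h\le n(J,t')\le2H/a$ by (B). This is a contradiction. □

We finish the proof of Theorem 9 by constructing an infinite decreasing sequence of indices. Thin out $S^*$ so that consecutive elements satisfy $s'\ge s^2$. Lemma 12 remains true.

Let $I_k$ be the $K^k$-th smallest vertex of $T$. For $j\le k$, let $t(j,k)$ be the first time $t$ with $n(I_k,t)=K^j$.

Apply Lemma 11 to $S^*$, with $\delta=K^{-4}/2$, $J=I_{k+3}$ and $t''=\infty$. Heights never exceed vertex counts. So, for large $k$ and consecutive $s<s'$ in $S^*$,

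$$a\,n(I_{k+3},s')\le n(I_{k+3},s)+K^{k-1}.$$

For $k-1\le j\le k+2$, two batches can therefore raise a count of at most $K^j$ only to $3K^j/a^2<K^{j+1}$. Hence two elements of $S^*$ lie between $t(j,k+3)$ and $t(j+1,k+3)$.

Taking $j=k-1$ and using the thinning, we get $t(k,k+3)\ge K^{2k-2}\ge K^{k+1}$. We may thus define $M_k$ to be the $K^{k+1}$-th smallest vertex present at time $t(k,k+3)$. Put $u=t(k+2,k+3)$.

Apply Lemma 12 with $m=K^k$, $I=I_{k+3}$, $J=M_k$ and the times $t(k,k+3)$, $t(k+1,k+3)$, $u$. The first three inequalities hold, so

$$n(M_k,u)>K^{k+4}.$$

Apply it again with $m=K^{k+2}$, $I=I_{k+3}$, $J=I_{k+6}$ and the times $u$, $t(k+3,k+3)$, $\infty$. Now the first, third and fourth inequalities hold, so $n(I_{k+6},u)<K^{k+3}$. Thus $u<t(k+3,k+6)$.

At time $t(k+3,k+6)$, more than $K^{k+4}$ vertices not exceeding $M_k$ are therefore present. Hence $M_{k+3}<M_k$ for all large $k$, which is impossible. □

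**Corollary 13.** *Let $c>0$. If a strategy for an infinite enumerated class has $F(n)\le cn+o(n)$, then for every $\varepsilon>0$ some strategy of the same type has*

$$G(n)\le\Bigl(\frac c{1+\kappa c}+\varepsilon\Bigr)n$$

*for infinitely many $n$. In particular, no class has optimal complexity asymptotic to $cn$.*

At $c=1$, which applies to every class, these bounds are below those proved in [1, Theorems 21 and 22] for finite sets of uniform strategies. There is no conflict, since our strategies use the constants of Lemma 10 as nonuniform information about the class.

## 5 Improved Algorithms for Sublinear Complexity

Theorem 8 leaves a gap of order $n^{2\gamma-1}\log n$ when $\gamma>1/2$. For prediction with $\gamma>2/3$, its exponent cannot be reduced.

**Theorem 14.** *Let $\gamma\in(2/3,1)$ be rational, and let $\eta<2\gamma-1$. Suppose an infinite enumerated class has a predictor with $F(n)\le n^\gamma+O(n^\eta)$. Then it has a predictor with*

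$$G(n)<n^\gamma-n^\eta$$

*for infinitely many $n$.*

*Proof.* Increasing $\eta$ only strengthens the statement. We may therefore assume that $\eta$ is rational and $1-\gamma<\eta<2\gamma-1$. Choose a rational $\zeta$ with

$$\max\{1-\eta,\ 1-\gamma+\eta\}<\zeta<\gamma .$$

Then $\zeta>1/2$. Suppose that every predictor has $G(n)\ge n^\gamma-n^\eta$ for almost all $n$.

In this proof, time is measured by keys. Let $P_t$ be the set of vertices with key less than $t$, and put $P_\infty=T$. Let $P_t[k]$ consist of the $\lfloor k\rfloor$ smallest members of $P_t$, or all of them if there are fewer. Define

$$\Phi(n;t,t')=\sum_{t\le u<t'}\bigl|P_{u+1}[n]\setminus P_u\bigr| .$$

This counts the vertices that appear during $[t,t')$ and are among the $n$ smallest when they appear.

The key of a segment $\sigma$ is $\max\{|\sigma|,q(p(\sigma))\}$. It does not decrease as a function is read, and it is at least the key of $p(\sigma)$. Let $\operatorname{err}_G(v,t)$ count the errors of $G$ on $\tau_v$ that follow segments with key less than $t$.

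For a schedule $S$, we define a predictor $G_S$. Given $\sigma$, take consecutive $s<s'$ in $S$ with $s\le\operatorname{key}(\sigma)<s'$. The *rank* $k$ of $\sigma$ is the position of $p(\sigma)$ in $P_{s'}$. Ranks do not decrease as a function is read. Call $\sigma$ *crowded* if $|P_{s'}[k]\setminus P_s|\ge k^\zeta$.

- If $\sigma$ is crowded, let $2^j$ be the least power of two with $2^j\ge k$. Predict the most frequent next value among the consistent members of $P_{s'}[2^j]$.
- Otherwise, copy the prediction of $F$ if it agrees with a consistent member of $P_{s'}[k+k^\zeta]$. If it does not, predict according to $p(\sigma)$.

Write $\operatorname{err}_S$ for $\operatorname{err}_{G_S}$.

**Lemma 15.** *If $t\in S\cup\{\infty\}$ and $v\in P_t[n]$, then*

$$\operatorname{err}_S(v,t)\le\operatorname{err}_F(v,t)+q(v)+O(n^\eta).$$

*In particular, $G_S$ is a predictor for the class.*

*Proof.* All segments concerned have rank at most $n$. For fixed $s$ and $j$, each error after a crowded segment at least halves the number of consistent members of $P_{s'}[2^j]$. Thus one interval $[s,s')$ contains $O(\log^2 2n)$ such errors.

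An interval containing a crowded segment of rank in $[2^j,2^{j+1})$ adds at least $2^{j\zeta}$ vertices not exceeding the current vertex. There are $O(2^{j(1-\zeta)})$ such intervals. Altogether, crowded segments cause $O(n^{1-\zeta}\log^2 2n)$ errors.

Suppose now that $\sigma$ is not crowded, $G_S$ errs, and $F$ is right. The step then enters a vertex $z\notin P_{s'}[k+k^\zeta]$. If $z\notin P_{s'}$, then $|\sigma|<q(z)\le q(v)$, which happens at most $q(v)$ times. Otherwise the rank grows by more than $k^\zeta$, which happens $O(n^{1-\zeta})$ times. Since $1-\zeta<\eta$, the lemma follows. □

Construct schedules $S_0\supseteq S_1\supseteq\cdots$ as follows. The $j$-th positive element $s$ of $S_0$ must satisfy $|P_s|\ge2^j$ and

$$\operatorname{err}_F(v,s)+q(v)\le k^\gamma+Ck^\eta\qquad(k\le2^j,\ v\in P_s[k]). \tag{9}$$

The $j$-th positive element $s$ of $S_{i+1}$ must satisfy

$$\max_{v\in P_s[k]}\operatorname{err}_{S_i}(v,s)\ge k^\gamma-C_ik^\eta\qquad(k\le2^j). \tag{10}$$

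For suitable integers $C$ and $C_i$, these inequalities hold at $s=\infty$ for all $k$. For each fixed $j$, they consequently hold for all large $s$. They are decidable for finite $s$, so the schedules exist.

An *$(i,n)$-window* is an interval $[t,t')$ with endpoints in $S_i$ such that $\Phi(n;t,t')\ge n^\zeta$ and $t$ is the $j$-th positive element of $S_i$ for some $j$ with $2^j\ge n^2$. Put $\delta=(\gamma-\zeta)/2$.

**Lemma 16.** *Fix $i$ and let $n$ be large. An interval $[t,t')$ contains at least $n^\delta$ disjoint $(i,6n)$-windows in each of the following cases:*

1. *it is an $(i+1,n)$-window;*
2. *$t$ begins an $(i,n)$-window and $t'=\infty$;*
3. *$t=0$ and $t'=\infty$.*

*Proof.* Put $S=S_i$. Let $k$ run through $[2n,3n]$ in steps of $\lceil n^\zeta\rceil$. By (10), for each $k$ there is a vertex $w_k\in P_{t'}[k]$ with

$$\operatorname{err}_S(w_k,t')\ge k^\gamma-O(n^\eta). \tag{11}$$

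We claim that

$$\operatorname{err}_S(w_k,t)\le(k-n^\zeta)^\gamma+O(n^\eta). \tag{12}$$

This is trivial for $t=0$. Otherwise, let $w\in P_t$ be the current vertex at the last segment of $\tau_{w_k}$ with key less than $t$. Then $w\le w_k$ and $\operatorname{err}_S(w_k,t)\le\operatorname{err}_S(w,t)+1$. Either $w\in P_t[n]$, or all the vertices counted by $\Phi(n;t,t')\ge n^\zeta$ are smaller than $w$. In both cases $w\in P_t[k-n^\zeta]$. Lemma 15 and (9) give (12).

On each $\tau_{w_k}$, select the errors of $G_S$ whose ordinal numbers lie between the bounds in (12) and (11). They follow segments with keys in $[t,t')$. The ranges of ordinal numbers are disjoint for different $k$. Each has length $\Omega(n^{\zeta+\gamma-1})$, because $\zeta+\gamma-1>\eta$. We have selected $\Omega(n^\gamma)$ errors on $\Theta(n^{1-\zeta})$ functions.

Charge a selected error after $\sigma$ to a child $z$ of $p(\sigma)$ with $x(z)=|\sigma|$. If the prediction $c$ differs from that of $p(\sigma)$, take the *predicted child* $p(\sigma c)$. Otherwise take the child entered at this step. The child determines $\sigma$, and $\sigma$ determines the ordinal number of the error. Hence different errors are charged to different vertices.

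Each charged vertex has its key in an interval $[s,s')\subseteq[t,t')$ between consecutive elements of $S$, and belongs to $P_{s'}[6n]$. For a predicted child, this follows from the definition of $G_S$, and the key of $\sigma$ lies in the same interval. An entered child lies on the path to $w_k$, so it even belongs to $P_{s'}[3n]$. In either case the vertex is counted by $\Phi(6n;s,s')$.

We next bound the number of errors charged to one interval $[s,s')$. There are three possibilities for the preceding segment $\sigma$.

- Its key is less than $s$. The charged child is then entered, so this happens at most once on each function.
- Its key is in $[s,s')$ and it is crowded. As in Lemma 15, this happens $O(\log^2n)$ times on each function.
- Its key is in $[s,s')$ and it is not crowded. Let $k_*\le3n$ be the greatest rank of these segments. Except for at most one entered child on each function, the charged vertices lie in $P_{s'}[k_*+k_*^\zeta]\setminus P_s$. This set has at most $2k_*^\zeta$ members, because the segment of rank $k_*$ is not crowded.

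The total is $O(n^{1-\zeta}\log^2n+n^\zeta)=O(n^\zeta)$.

We can therefore group consecutive intervals into $\Omega(n^{\gamma-\zeta})$ disjoint groups, each receiving at least $(6n)^\zeta$ charges. After the first $O(\log n)$ groups are dropped, the rest are $(i,6n)$-windows. □

Fix $r\ge2/\delta$. Applying case 1 repeatedly, we find that for large $n$ every $(r,n)$-window $[t,t')$ contains at least $n^2$ disjoint $(0,6^rn)$-windows. In particular,

$$\Phi(6^rn;t,t')\ge n^2. \tag{13}$$

Case 3 gives two disjoint $(r,n_0)$-windows for some large $n_0$. Keep the first, and apply case 2 at the beginning of the second. This gives two later $(r,6n_0)$-windows. Continuing in this way, we obtain successive disjoint $(r,n_j)$-windows $[t_j,t_j')$ with $n_j=6^jn_0$.

Since $|P_{t_j}|\ge n_j^2$, we may let $M_j$ be the $(6^rn_j)$-th smallest member of $P_{t_j}$. By (13), the set $P_{t_{j+1}}$ contains at least $n_j^2\ge6^rn_{j+1}$ vertices smaller than $M_j$. So $M_{j+1}<M_j$ for all $j$, which is impossible. □

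For prediction, the least possible oscillation exponent is thus $2\gamma-1$ for rational $\gamma\in(2/3,1)$, while for rational $\gamma\in(0,1/2)$ the oscillation can be bounded. We have not determined the least oscillation for $1/2\le\gamma\le2/3$. In that range, our bound on the additional errors of $G_S$ exceeds the gap we wish to detect. We also leave open whether Theorem 14 holds for the two types of identification, and whether $\varepsilon n$ can be replaced by $o(n)$ in Corollary 13.
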